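# Convergence and Explosion of Stochastic Maximum Likelihood for Imperfectly Observed Exponential Gibbs Models

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Younes' stochastic gradient algorithm for an imperfectly observed Gibbs field with finitely many sites and states and an exponential parametrization. The parameter is not truncated, and the maximum likelihood estimator need not exist. For the gain $1/(U(n+1))$ with $U$ large, we prove that the fitted law converges almost surely, from every starting point, to a solution of the likelihood equation. The parameter may explode, but it is always a combination of iterated logarithms plus a convergent term. For such gains the algorithm also follows a solution of the mean differential equation whose initial point has a density. It therefore avoids strict saddles, including those at infinity. For arbitrary $U$, and for gains that decrease slightly more slowly, convergence of the law and the expansion still hold unless the parameter grows at least like $\log n$.

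## 1. Introduction

When a Gibbs field is observed through noise, or has unobserved components, the gradient of the log-likelihood is a difference of two expectations that cannot be computed. Younes [21] proposed to replace them by the current values of two Gibbs samplers, and to move the parameter at each step without waiting for equilibrium. The same principle is used to train Boltzmann machines (Tieleman [19]).

For perfectly observed exponential models the algorithm converges almost surely if the gain is small and the maximum likelihood estimator exists (Younes [20]). With imperfect observation the log-likelihood is no longer concave. Younes [21] could only deduce from Métivier and Priouret [13] a "quasi-convergence": the parameter converges if it returns infinitely often to a compact part of the attraction domain of a stable point. He identified explosion of the parameter as a real danger, and almost sure convergence was left open.

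Later work gives convergence criteria for chains whose ergodicity deteriorates at infinity (Younes [22]), stability of truncated algorithms under a Liapunov condition (Andrieu, Moulines and Priouret [2]), and convergence of bounded runs for analytic criteria (Tadić [18]). But runs can be unbounded, even with small gains and when the estimator exists (Sect. 6). A complete result has to describe these runs too.

We give such a result for exponential models with finitely many sites and states. For the gain $1/(U(n+1))$, $U$ large, we shall prove that almost surely

$$\theta_n=v_1\log\log n+v_2\log\log\log n+\dots+\theta'+o(1),$$

with finitely many pairwise orthogonal vectors $v_j$, possibly none. The fitted law therefore converges. An explosion is the formation of hard constraints in the limit law, which still solves the likelihood equation.

For these gains we shall also show that the algorithm is asymptotic to a solution of the mean differential equation whose random initial point has a *density*, although each $\theta_n$ takes only finitely many values. Any Lebesgue-null family of solutions is thus avoided. The classical theorems on traps (Pemantle [16], Brandière and Duflo [4]) concern linearly unstable points at finite distance. Asymptotic shadowing by a solution is known (Benaïm [3]), and the new point is the density. To obtain it we adapt the conditional Gaussian approximation of Fournier and Printems [8] and Debussche and Romito [5].

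The expansion comes from a theorem on perturbed, non-concave gradient systems. Iterated logarithms were found for gradient descent in logistic regression by Soudry et al. [17], and for flows on quiver representations by Haiden et al. [9]. For exact gradient trajectories, convergence in direction is known for homogeneous networks (Ji and Telgarsky [10]) and for definable potentials (Do, Jentzen and Kuckuck [6]); non-oscillation is studied in [15]. We do not use these results. We need every term of $\theta_n$ down to the constant one, and we must allow perturbations. Our proof iterates an idea of Kurdyka, Mostowski and Parusiński [11], who divide the function by a characteristic power and use the quotient as a new Liapunov function.

Section 2 gives the model and the results. Section 3 is devoted to the mean differential equation, Sect. 4 to convergence of the algorithm, and Sect. 5 to the density. Section 6 contains examples and practical remarks.

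## 2. Random Fields and Estimation Algorithm

### 2.1. Generalities

Let $D$ be a finite set of sites, $F$ a finite set of states, and $\Omega=F^D$. For $\theta\in\mathbf R^p$, the law of the field is

$$\pi_\theta(x)=\exp\big(-\Lambda_0(x)-\langle\theta,H(x)\rangle\big)/Z(\theta).$$

We observe $y_s=b_s(x_s)$ at each site, for given functions $b_s$. The observation $y$ is fixed. Put $\Omega_y=\prod_s b_s^{-1}(y_s)\ne\emptyset$ and $\pi^y_\theta=\pi_\theta(\cdot\,|\Omega_y)$. The likelihood is $\psi(\theta)=\pi_\theta(\Omega_y)$. With $\ell=\log\psi$, and a superscript $y$ for moments under $\pi_\theta^y$,

$$h:=\nabla\ell=E_\theta H-E^y_\theta H,\qquad \nabla^2\ell=\mathrm{Var}^y_\theta H-\mathrm{Var}_\theta H. \tag{1}$$

The function $h$ and all its derivatives are bounded.

Let $(s_n)$ be a sequence of sites. On $\Omega\times\Omega_y$, let $P^n_\theta$ be the kernel that renews the two components at site $s_n$, independently, according to the one-site conditional laws of $\pi_\theta$ and $\pi^y_\theta$. It preserves $\tilde\pi_\theta=\pi_\theta\otimes\pi^y_\theta$. Put $f(x_1,x_2)=H(x_1)-H(x_2)$. From any given $(\theta_0,X^0)$, the algorithm is

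$$X^{n+1}=(X_1^{n+1},X_2^{n+1})\sim P^n_{\theta_n}(X^n,\cdot),\qquad \theta_{n+1}=\theta_n+\gamma_nf(X^{n+1}),\qquad \gamma_n=\frac1{U(n+1)^\alpha}. \tag{2}$$

For $\alpha=1$ this is algorithm (19) of [21]. We write $\mathscr F_n$ for its natural filtration, $t_n=\sum_{l<n}\gamma_l$, and $\log_j$ for the $j$-fold iterated logarithm.

### 2.2. Assumptions

**Assumption 1.** i) Any $R$ consecutive terms of $(s_n)$ contain all sites, for some $R$.

ii) The differences $H(x)-H(x')$, $x,x'\in\Omega$, span $\mathbf R^p$.

Condition ii) only removes components of $\theta$ that never move and do not affect $\pi_\theta$. We put $M=\max|H(x)-H(x')|$. By "the model" we mean $D,F,\Lambda_0,H,\Omega_y$ and $R$. A sample of several images is included, by taking for $D$ a disjoint union of copies of the lattice. Assumption 1 holds throughout.

### 2.3. Main Results

**Theorem 1.** *There are constants $0<c_0<c_1$ and $\alpha_0<1$, depending only on the model, with the following properties. Let $\alpha_0<\alpha\le1$ and $U>0$, and let $\mathscr G$ be the event that $|\theta_n|\le c_1\log n$ for all large $n$.*

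i) *Almost surely on $\mathscr G$, there are $k\in\{0,\dots,p\}$, non-zero pairwise orthogonal vectors $v_1,\dots,v_k$, and $\theta_\infty\in\mathbf R^p$ such that*

$$\theta_n=\sum_{j=1}^kv_j\log_jt_n+\theta_\infty+o(1). \tag{3}$$

*The laws $\pi_{\theta_n}$ and the empirical laws of $X_1^1,\dots,X_1^n$ converge to the same law $\pi_\infty$, and*

$$\pi_\infty(\Omega_y)>0,\qquad E_{\pi_\infty}H=E_{\pi_\infty}[H\,|\,\Omega_y]. \tag{4}$$

*We have $k=0$ if and only if $\pi_\infty$ has full support. If $k\ge1$, then $\log\pi_\infty(\Omega_y)-\ell(\theta_n)\sim|v_1|^2/t_n$.*

ii) *If $\alpha=1$ and $U>20M^2|D|$, then $\mathscr G$ always occurs, whatever the starting point.*

iii) *In general, for some $C$ and all $n\ge1$, on $\{|\theta_n|\le c_0\log n\}$,*

$$P\big(|\theta_m|\le c_1\log m\ \text{ for all } m\ge n\,\big|\,\mathscr F_n\big)\ge1-C\exp(-n^{1/10}/C).$$

*Almost surely outside $\mathscr G$, $|\theta_n|>c_0\log n$ for all large $n$.*

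Let $\Phi_t$ be the flow of the mean differential equation $d\theta/dt=h(\theta)$.

**Theorem 2.** *There is $U_1$, depending only on the model, such that for $\alpha=1$, $U>U_1$ and any starting point:*

i) *There is a random vector $\Theta$, with an absolutely continuous law on $\mathbf R^p$, such that $\theta_n-\Phi_{t_n}(\Theta)=O(n^{-1/3})$ almost surely.*

ii) *Almost surely, $I_\infty=\mathrm{Var}_{\pi_\infty}H-\mathrm{Var}_{\pi_\infty}(H\,|\,\Omega_y)$ is positive semi-definite.*

Below, $C$, $c$ and $\varepsilon$ are positive constants that may change from line to line.

## 3. The Mean Differential Equation at Infinity

### 3.1. Notations

"Definable" will mean definable in the real field expanded by the restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded (Miller [14]).

Call $S\subset\mathbf R^m$ *tame* if its image under the coordinatewise exponential is definable. Call a real function $g$ *tame* if $x\mapsto g(\log x_1,\dots,\log x_m)$ is definable. Both classes are invariant under linear changes of coordinates. Tame functions include the $e^{\langle w,\theta\rangle}$. They are stable under arithmetic operations, partial derivatives, and infima and suprema over tame families. Thus $\psi$ is tame. If $g$ is tame, the graph of $\log|g|$ over $\{g\ne0\}$ is a tame set.

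We use definable choice and the following facts ([14]; van den Dries and Miller [7]), written in logarithmic coordinates.

(T1) A tame subset of $\mathbf R$ is a finite union of points and intervals. A tame function of one variable is ultimately $C^1$ and monotone.

(T2) If $g(s,r)$ is tame on $\mathbf R\times\mathbf R^m$, there is a finite set of exponents with the following property. For each $r$, either $g(s,r)=0$ for large $s$, or $e^{-\lambda s}g(s,r)$ has a finite non-zero limit as $s\to+\infty$, for some $\lambda$ in this set.

Consequently, a curve $z(s)$ with tame graph satisfies, for some vector $\lambda$,

$$z(s)=\lambda s+O(1),\qquad z'(s)\to\lambda. \tag{5}$$

Indeed, (T2) applies to $e^{z_i}$, and $z_i'$ is tame, so it has a limit.

### 3.2. Theorem

**Theorem 3.** *Let $\varphi$ be a tame $C^1$ function on $\mathbf R^p$, bounded above. Let $\theta(t)$, $t\ge t_0$, be locally Lipschitz, and suppose that for some $\delta>0$, almost everywhere,*

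$$d\theta/dt=\nabla\varphi(\theta)+e(t),\qquad e(t)=O(t^{-1-\delta}).$$

*Then $\varphi(\theta(t))$ has a finite limit $a_0$, and*

$$\theta(t)=\sum_{j=1}^kv_j\log_jt+\theta_\infty+o(1),$$

*where $0\le k\le p$ and the $v_j$ are non-zero and pairwise orthogonal. If $k\ge1$, then $t(a_0-\varphi(\theta(t)))\to|v_1|^2$.*

One cannot take $\delta=0$, as $\varphi=0$, $\theta(t)=\sin\log t$ shows.

### 3.3. Preliminary Lemmas

The first lemma is a Łojasiewicz inequality that needs no compactness.

**Lemma 1.** *If $g$ is tame and $C^1$ on $\mathbf R^p$, and $a\in\mathbf R$, there is $c>0$ such that $|\nabla g|\ge c|g-a|$ wherever $|g-a|\le c$.*

*Proof.* By symmetry consider $\{g<a\}$, and put $\mathscr L=-\log(a-g)$. If the claim fails, the tame function $m(u)=\inf\{|\nabla\mathscr L|:\mathscr L=u\}$ is defined for large $u$ and tends to $0$, by (T1). Choose a curve with tame graph such that $\mathscr L(\theta(u))=u$ and $|\nabla\mathscr L(\theta(u))|\le m(u)+e^{-u}$. By (5), $1=\langle\nabla\mathscr L,\theta'\rangle\to0$, which is absurd. ∎

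For $K\ge1$, define the *sector* $\mathscr S_K=\{r\in\mathbf R^j: r_j\ge K,\ r_i\ge Kr_{i+1}\text{ for }i<j\}$. The next lemma, and the curve selection in Lemma 3, are close to results of Alessandrini [1, Sect. 3].

**Lemma 2.** *A tame function $g\ge0$ on $\mathbf R^j$ either vanishes on some sector, or satisfies $\log g(r)=\langle\lambda,r\rangle+O(1)$ on some sector.*

*Proof.* We use induction, the case $j=0$ being trivial. Write $r=(r_1,r')$. By (T2), $\mathbf R^{j-1}$ is a finite disjoint union of tame sets, on each of which either $g(\cdot,r')$ ultimately vanishes, or $e^{-\lambda_1r_1}g\to c(r')>0$ for a fixed $\lambda_1$. The induction hypothesis, applied to their indicators, shows that one of these sets contains a sector.

On that set, let $T(r')$ be the infimum of the $T\ge1$ such that $e^{r_1}>T$ implies $g=0$, respectively $e^{-\lambda_1r_1}g/c(r')\in[1/2,2]$. Extended by $0$, the functions $c$ and $T$ are tame. So on a sector $\log T\le C(1+|r'|)$ and, in the second case, $\log c(r')=\langle\lambda',r'\rangle+O(1)$. For large $K$, $r\in\mathscr S_K$ implies $e^{r_1}>T(r')$. ∎

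A sequence or path $(r,z)$ in $\mathbf R^j\times\mathbf R^m$ is *graded* if $r_j\to+\infty$, $r_i/r_{i+1}\to+\infty$ for $i<j$, and $z=o(r_j)$.

**Lemma 3.** *Let $\mathscr M\subset\mathbf R^j\times\mathbf R^m$ be a tame $C^1$ hypersurface, with a unit normal $N$ whose components are tame. Along any graded sequence or path in $\mathscr M$, there is $\varepsilon>0$ such that ultimately $|N_i|\le e^{-\varepsilon r_i}$ for $1\le i\le j$.*

*Proof.* It suffices to treat sequences. By induction on $j$, the bound holds for $i<j$ with some $\varepsilon$. If it fails for $j$, then $\log|N_j|=o(r_j)$ along a subsequence. Consider the tame set

$$S=\{(r,z,\zeta):(r,z)\in\mathscr M,\ |N_i|\le e^{-\varepsilon r_i}\ (i<j),\ |N_j|=e^\zeta\}.$$

Let $g(r)$ be the supremum of $e^{-|(z,\zeta)|_\infty}$ over the fibre of $S$ at $r$, or $0$ if this fibre is empty. Along the subsequence, which ultimately lies in every sector, $\log g(r)=o(r_j)$. In Lemma 2 the second case must therefore hold, with $\lambda=0$.

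So $g\ge c$ on some $\mathscr S_K$. Put $\mu=(K^{j-1},\dots,K,1)$. Definable choice gives a curve $(s\mu,z(s),\zeta(s))$ in $S$, $s\ge K$, with tame graph and with $z,\zeta$ bounded. By (5), $z'\to0$. The vector $(\mu,z')$ is orthogonal to $N$, and $N_i\to0$ for $i<j$. Hence $N_j\to0$, although $\zeta$ is bounded. ∎

The last lemma is elementary. Its Liapunov function is an analogue of the normalized margin of Lyu and Li [12].

**Lemma 4.** *Let $z:[u_0,\infty)\to\mathbf R^m$ be Lipschitz, with derivative $V$ on a set $\mathscr U$ of full measure. Suppose that for each $v\in\mathbf R^m$ there is $\varepsilon=\varepsilon(v)>0$ such that*

$$|\langle V,V-v\rangle|\le e^{-\varepsilon u}\quad\text{whenever } u\in\mathscr U,\ u\ge1/\varepsilon,\ |z(u)/u-v|\le\varepsilon. \tag{6}$$

*Then $z(u)/u$ converges.*

*Proof.* Put $x=z/u$. It is bounded, so (6) and compactness give $\langle V,V-x\rangle\to0$ along $\mathscr U$. Since $ux'=V-x$,

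$$\tfrac u2(|x|^2)'=-|V-x|^2+o(1). \tag{7}$$

Let $\mathscr R$ be the set of $v$ such that $x\to v$ and $V\to v$ along some sequence tending to infinity in $\mathscr U$. If $v,v'\in\mathscr R$ and $0<|v-v'|<\varepsilon(v)$, then (6) gives $\langle v',v'-v\rangle=0$, so $|v|>|v'|$. The points of $\mathscr R$ with $\varepsilon(v)>1/n$ are therefore at mutual distances at least $1/n$. Hence $\mathscr R$ is countable.

If $\liminf|x|<\limsup|x|$, choose between them a number $b$ that is not the norm of a point of $\mathscr R$. For large $u$, $|V-x|$ is bounded away from $0$ when $|x|$ is near $b$. By (7), $|x|$ cannot then cross $b$ upwards, a contradiction.

So $|x|$ converges, and (7) gives $\int_u^{2u}|V-x|^2ds/s\to0$. The oscillation of $x$ on $[u,2u]$ thus tends to $0$, and every cluster point of $x$ is in $\mathscr R$. The cluster set is connected and countable, so it is a single point. ∎

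### 3.4. Proof of Theorem 3

Consider the following statement.

$(\mathrm H_j)$ There are orthonormal coordinates $\theta=(r,z)\in\mathbf R^j\times\mathbf R^{p-j}$, positive numbers $w_1,\dots,w_j$ and real numbers $a_0,\dots,a_j$ such that:

1. $w_ir_i-\log_it$ converges for $i\le j$, and $z=o(r_j)$ if $j\ge1$.
2. With $g_0=\varphi$ and $g_i=(g_{i-1}-a_{i-1})e^{w_ir_i}$, we have $g_j(\theta(t))\to a_j$, and $a_j\neq0$ if $j\ge1$.

Since $d\varphi/dt\ge\frac12|\nabla\varphi|^2-\frac12|e|^2$, $(\mathrm H_0)$ holds. We assume $(\mathrm H_j)$, $j<p$, and show that either $z$ converges or $(\mathrm H_{j+1})$ holds. This proves the expansion.

#### 3.4.1. First Step: the Reduced Equation

Put $g=g_j$, $G=\nabla_zg$ and $W_l=\sum_{i\le l}w_ir_i$. Define a new time by $d\tau=e^{-W_j}dt$, with $\tau=t$ if $j=0$. For $j\ge1$ we have $\tau\sim c\log_jt$, which is of the order of $r_j$. A dot will denote $d/d\tau$. We claim that

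$$|\dot z-G|\le C\tau^{-1-\delta},\qquad \big|\dot g-|G|^2\big|\le C\tau^{-1-\delta}(|G|+|G|^2)+C\tau^{-2-2\delta}. \tag{8}$$

This is clear for $j=0$. Let $j\ge1$. We have $\varphi=\sum_{l<j}a_le^{-W_l}+e^{-W_j}g$. Also $e^{W_j}=t^{1+o(1)}$, so $e^{W_j}e(t)=O(e^{-\varepsilon r_1})$. Therefore

$$\dot z=G+O(e^{-\varepsilon r_1}),\qquad \dot r_i=\partial_{r_i}g-w_ig-w_i\sum_{l=i}^{j-1}a_le^{W_j-W_l}+o(1).$$

In particular $|\dot r_i|\le|\partial_{r_i}g|+e^{o(r_i)}$. Since $g\to a_j\ne0$, Lemma 3 applies to the graph of $\log|g|$ and gives $|\partial_{r_i}g|\le Ce^{-\varepsilon r_i}(1+|\nabla g|)$. Absorbing $\nabla_rg$, we get

$$|\partial_{r_i}g|\le Ce^{-\varepsilon r_i}(1+|G|). \tag{9}$$

So $|\dot r_i\,\partial_{r_i}g|\le Ce^{-\varepsilon r_i/2}(1+|G|^2)$. As $r_i\ge c\tau$, (8) follows.

#### 3.4.2. Second Step: a Limit Direction

Put $\beta_0=1+\delta/2$, $\Delta=\max(a_j-g,\tau^{-\beta_0})$ and $u=-\log\Delta$. Then $u\to\infty$. By (8), ultimately $\dot g\ge\frac12|G|^2-C\tau^{-2-2\delta}$, so $\int_\tau^\infty|\dot z|^2\le C\Delta(\tau)$. It follows that

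$$\int_{\{u\ge\beta\log\tau\}}|\dot z|\,d\tau<\infty\qquad\text{for every }\beta>1. \tag{10}$$

Indeed, if this set meets $[2^n,2^{n+1}]$, apply the Cauchy–Schwarz inequality from its first point there. The contribution of that interval is at most $C2^{n(1-\beta)/2}$.

Call $\tau$ *active* if $a_j-g>\tau^{-\beta_0}$. At such times $u=\mathscr L(\theta)$, where $\mathscr L=-\log(a_j-g)$. By (9) and Lemma 1, at large active times,

$$|\nabla_r\mathscr L|\le e^{-\varepsilon\tau}(1+|\nabla_z\mathscr L|),\qquad |\nabla_z\mathscr L|=|G|/\Delta\ge c. \tag{11}$$

Hence $\tau^{-1-\delta}\le C\tau^{-\delta/2}|G|$, while $\tau^{-\delta/2}\le e^{-\varepsilon u}$. Now (8) gives

$$\dot g=|G|^2(1+O(e^{-\varepsilon u})),\qquad \frac{dz}{du}=\frac{\nabla_z\mathscr L}{|\nabla_z\mathscr L|^2}+O(e^{-\varepsilon u}). \tag{12}$$

Almost everywhere, $\dot u\ge c\tau^{-\beta_0}$ at active times and $\dot u=\beta_0/\tau$ at the others. So $u$ is a locally bi-Lipschitz change of time. Let $V=dz/du$ at active times and $V=0$ otherwise, and let $\bar z$ be a primitive of $V$. Then $V$ is bounded, and $z-\bar z$ converges by (10).

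We check (6) for $\bar z$. If it fails for some $v$, there is a sequence of active times along which $z/u\to v$ and $|\langle V,V-v\rangle|\ge e^{-o(u)}$. Use the linear coordinates $(r,u,z-uv)$ on $\mathbf R^{p+1}$. Since $u=O(\log\tau)$, the points $(\theta,\mathscr L(\theta))$ form a graded sequence with $j+1$ leading coordinates. In these coordinates the graph of $\mathscr L$ has the normal vector

$$\big(\nabla_r\mathscr L,\ \langle\nabla_z\mathscr L,v\rangle-1,\ \nabla_z\mathscr L\big).$$

Lemma 3 and (11) give $|\langle\nabla_z\mathscr L,v\rangle-1|\le Ce^{-\varepsilon u}|\nabla_z\mathscr L|$. Dividing by $|\nabla_z\mathscr L|^2$ and using (12), we obtain $|\langle V,V-v\rangle|\le Ce^{-\varepsilon u}$, a contradiction.

By Lemma 4, there is $v$ such that

$$z/u\to v,\qquad \langle V,V-v\rangle=O(e^{-\varepsilon u}). \tag{13}$$

If $v=0$, then $V$ is integrable and $z$ converges.

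#### 3.4.3. Third Step: the Next Logarithm

Suppose $v\ne0$. We first show that all large times are active. Fix $\beta\in(1,\beta_0)$. As $z$ is unbounded, (10) shows that $\{u\le\beta\log\tau\}$ is unbounded. Let $\tau'$ be its last point not exceeding $\tau$. By (10), $z(\tau)-z(\tau')$ is bounded. So (13) gives $u(\tau)\sim u(\tau')\le\beta\log\tau$, and ultimately $u<\beta_0\log\tau$.

Rotate the $z$ coordinates so that $v=(1/w,0,\dots,0)$ with $w>0$, and let $\rho$ be the first of them. Then $w\rho\sim u$, and the others are $o(\rho)$. Put $g_{j+1}=(g-a_j)e^{w\rho}$, which equals $-e^{w\rho-u}$ on the path. By (13),

$$\frac d{du}(u-w\rho)=w^2\big(|v|^2-\langle V,v\rangle\big)=w^2|V-v|^2+O(e^{-\varepsilon u}). \tag{14}$$

So $u-w\rho$ has a limit in $(-\infty,+\infty]$.

Since $u-w\rho=o(u)$, there is a sequence along which $V\to v$. Along it, (11) and (12) give $\nabla(\mathscr L-w\rho)\to0$, that is, $\nabla g_{j+1}/g_{j+1}\to0$. Lemma 1, applied to $g_{j+1}$ at the value $0$, then excludes $g_{j+1}\to0$. Thus $u-w\rho$ has a finite limit, $g_{j+1}\to a_{j+1}<0$, and $V-v$ is square integrable.

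Finally, (12) gives $d\tau/du=\Delta/\dot g=e^u(|V|^2+o(1))$. Since $|V|^2-|v|^2$ is square integrable,

$$e^{-u}\tau=\int^ue^{s-u}|V(s)|^2ds+o(1)\longrightarrow|v|^2.$$

Hence $w\rho-\log\tau$ converges, and so does $w\rho-\log_{j+1}t$. This is $(\mathrm H_{j+1})$. For $j=0$, the last display is the rate stated in the theorem. ∎

### 3.5. A Uniform Bound

**Lemma 5.** *There is $C_1$, depending only on the model, such that any Lipschitz path on $[T_0,T]$, $T_0\ge1$, with $|d\theta/dt-h(\theta)|\le1/t$ satisfies*

$$|\theta(T)|\le C_1\big(1+|\theta(T_0)|+\log T\big).$$

*Proof.* Apply Lemma 1 to $\psi$ at each point of $[0,1]$. By compactness, $|\nabla\psi|\ge c\,\mathrm{dist}(\psi,\mathscr B)$ for a finite set $\mathscr B\subset[0,1]$. Dividing by $\psi$ gives $|h|\ge c\,\omega(\ell)$, where $\omega(s)=\min(1,\mathrm{dist}(s,\mathscr V))$ and $\mathscr V=\log(\mathscr B\setminus\{0\})$.

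With $\omega_t=\max(\omega,1/t)$, we therefore have $|h|\le|h|^2/(c\,\omega_t(\ell))+c/t$. The function $W(t)=\int_{\ell(\theta(t))}^0ds/\omega_t(s)$ is non-negative. Since $d\ell/dt\ge\frac12|h|^2-\frac12t^{-2}$, and $\{\omega<1/t\}$ has length at most $C/t$,

$$\frac{dW}{dt}\le-\frac{|h|^2}{2\omega_t(\ell)}+\frac Ct.$$

Hence $\int_{T_0}^T|h|\,dt\le C(W(T_0)+\log T)$. It remains to note that $W(T_0)\le|\ell(\theta(T_0))|+C(1+\log T_0)$, and that $|\ell(\theta)|\le C(1+|\theta|)$. ∎

## 4. Convergence of the Algorithm

### 4.1. The Poisson Equation

We follow the method of [13] and [20], keeping track of the dependence on $\theta$. Put $A=2M|D|$.

**Lemma 6.** *Let $g_n(\theta,x)$ be vector functions, $C^1$ in $\theta$, with $|g_n|+|\nabla_\theta g_n|\le d_ne^{B|\theta|}$, where $(d_n)$ is non-increasing. Put $\bar g_n(\theta)=\tilde\pi_\theta(g_n)$. There are functions $\varrho_n(\theta,x)$ such that*

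$$\varrho_n=P^n_\theta(g_n-\bar g_n+\varrho_{n+1}),\qquad|\varrho_n|\le Cd_ne^{(A+B)|\theta|},\qquad|\nabla_\theta\varrho_n|\le Cd_ne^{(2A+B)|\theta|}.$$

*Proof.* Each outcome of a one-site update has probability at least $ce^{-2M|\theta|}$. By prescribing the last update of each site, any state is reached in $R$ steps with probability at least $\epsilon=ce^{-A|\theta|}$, where we may take $c\le1/2$. So $R$ consecutive kernels contract oscillations by the factor $1-\epsilon$.

Put $\chi_k=P^n_\theta\cdots P^{n+k}_\theta(g_{n+k}-\bar g_{n+k})$. It has mean zero, so $|\chi_k|\le Cd_ne^{B|\theta|}(1-\epsilon)^{k/R}$. Next, $|(\nabla P^i_\theta)\chi|\le C\,\mathrm{osc}\,\chi$ for any function $\chi$. Leibniz' rule, with contraction on both sides of the differentiated kernel, gives

$$\mathrm{osc}\,\nabla\chi_k\le C(k+1)d_ne^{B|\theta|}(1-\epsilon)^{k/R}.$$

The mean of $\nabla\chi_k$ equals $-(\nabla\tilde\pi_\theta)(\chi_k)$, and is at most $C\sup|\chi_k|$ in norm. Take $\varrho_n=\sum_{k\ge0}\chi_k$. ∎

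With $q_n=\varrho_n(\theta_n,X^n)$, we obtain the decomposition

$$(g_n-\bar g_n)(\theta_n,X^{n+1})=\eta_{n+1}+q_n-q_{n+1}+e_n. \tag{15}$$

Here $\eta_{n+1}=(g_n-\bar g_n+\varrho_{n+1})(\theta_n,X^{n+1})-q_n$ is a martingale difference, and $e_n=q_{n+1}-\varrho_{n+1}(\theta_n,X^{n+1})$. Moreover

$$|\eta_{n+1}|+|q_n|+|q_{n+1}|\le Cd_ne^{(A+B)|\theta_n|},\qquad|e_n|\le C\gamma_nd_ne^{(2A+B)|\theta_n|}. \tag{16}$$

The constant is uniform over $U\ge1$.

### 4.2. Proof of Theorem 1

Take $c_1=1/(10A)$ and $\alpha\ge9/10$. Call $n$ *good* if $|\theta_n|\le c_1\log n$. For $\alpha=1$ we have $|\theta_n|\le|\theta_0|+M(1+\log n)/U$, which proves ii).

#### 4.2.1. First Step: Comparison with a Perturbed Flow

Put $\xi_{n+1}=f(X^{n+1})-h(\theta_n)$, and apply (15) to $g_n=\gamma_nf$. At good indices, the bounds in (16) are $Cn^{-4/5}$ and $Cn^{-8/5}$. Let $\mathscr N_n$ be the event

$$\Big|\sum_{i=l}^{m-1}\eta_{i+1}\mathbf 1_{\{i\text{ good}\}}\Big|\le l^{-1/4}\qquad\text{for all } m\ge l\ge n.$$

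The maximal Azuma inequality, summed over $l$, gives $P(\mathscr N_n^c|\mathscr F_n)\le C\exp(-n^{1/10}/C)$. Almost surely, $\mathscr N_n$ thus holds for all large $n$.

Suppose that $\mathscr N_n$ holds and that all indices in $[n,m)$ are good, where $m\le\infty$. Then $\zeta_l=\sum_{l\le i<m}\gamma_i\xi_{i+1}$ is well defined, and $|\zeta_l|\le Cl^{-1/4}$. Let $\theta(t)$ be the piecewise affine path with $\theta(t_l)=\theta_l+\zeta_l$. Its derivative on $(t_l,t_{l+1})$ is $h(\theta_l)=h(\theta(t))+O(l^{-1/4})$. As $t_{l+1}\le Cl^{1/10}$, for $n$ beyond a deterministic rank,

$$|d\theta/dt-h(\theta)|\le t^{-2}\qquad\text{on }[t_n,t_m). \tag{17}$$

Choose $c_0<c_1$ and $\alpha_0\in[9/10,1)$ so that $C_1(c_0+1-\alpha_0)<c_1$. Suppose that $\mathscr N_n$ holds, that $|\theta_n|\le c_0\log n$, and that $m<\infty$ is the first later index that is not good. Since $t_m\le m^{1-\alpha}(1+\log m)/U$, Lemma 5 gives

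$$|\theta_m|\le C_1(c_0+1-\alpha)\log m+C\log\log m.$$

For $n$ large this makes $m$ good, a contradiction. This proves iii).

#### 4.2.2. Second Step: the Limit

Almost surely on $\mathscr G$, (17) holds with $m=\infty$ for some $n$. Along this path $d\ell/dt\ge\frac12|h|^2-\frac12t^{-4}$. So $\int|h|^2dt<\infty$, and $\psi$ stays above some $2\varepsilon>0$.

Let $\chi$ equal $\log$ on $[\varepsilon,1]$, with its $C^1$ affine continuation on $[0,\varepsilon]$. Then $\varphi=\chi\circ\psi$ is tame and coincides with $\ell$ near the path. Theorem 3 gives (3) and the rate for $\ell$, because $\zeta_n=O(t_n^{-2})$.

Put $\Omega^0=\Omega$, and let $\Omega^j$ be the set of minimizers of $\langle v_j,H\rangle$ on $\Omega^{j-1}$. By (3),

$$\pi_{\theta_n}\to\pi_\infty=\pi_{\theta_\infty}(\cdot\,|\,\Omega^k).$$

By Assumption 1, $\Omega^k=\Omega$ only if $k=0$. We have $\pi_\infty(\Omega_y)\ge2\varepsilon$, so $h(\theta(t))$ converges to the difference of the two expectations in (4). Being square integrable, it converges to $0$.

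Finally, apply (15) to $g_n=\mathbf 1_{\{x_1=x\}}/(n+1)$. Its martingale part, restricted to good indices, is bounded in $L^2$. So the series $\sum_n(\mathbf 1_{\{X_1^{n+1}=x\}}-\pi_{\theta_n}(x))/(n+1)$ converges almost surely on $\mathscr G$. Kronecker's lemma gives the convergence of the empirical laws. ∎

## 5. Law of the Limit Trajectory

### 5.1. Notations

Here $\alpha=1$. We write $x_n\lesssim y_n$ if $x_n\le Cn^{\kappa/U}y_n$ for large $n$, where $\kappa$ depends only on the model and $C$ is deterministic. Only finitely many values of $\kappa$ occur, and we take $U_1\ge20M^2|D|$ large enough for all the $\kappa/U$ to be as small as needed.

Let $B_n$ be the centred ball of radius $|\theta_0|+Mt_n$. It contains $\theta_n$, and $e^{|\theta|}\lesssim1$ on it. Put $J_n=D\Phi_{-t_n}$. By Gronwall's lemma, uniformly on $\mathbf R^p$,

$$|J_n|+|J_n^{-1}|+|DJ_n|\lesssim1,\qquad|J_{n+1}-J_n|\lesssim n^{-1}.$$

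### 5.2. Proof of Theorem 2

#### 5.2.1. First Step: Construction of $\Theta$

Put $Z_n=\Phi_{-t_n}(\theta_n)$. Since $\Phi_{-\gamma_n}(\theta_{n+1})=\theta_n+\gamma_n\xi_{n+1}+O(\gamma_n^2)$,

$$|Z_{n+1}-Z_n-\gamma_nJ_n(\theta_n)\xi_{n+1}|\lesssim n^{-2}.$$

Apply (15) to $g_n=\gamma_nJ_n(\theta)f(x)$. From now on $\eta$ and $\varrho$ refer to this choice. We have $|\eta_{n+1}|\lesssim n^{-1}$, so $Z_n$ converges almost surely to some $\Theta$, and

$$\Big|\Theta-Z_n-\sum_{l\ge n}\eta_{l+1}\Big|\lesssim n^{-1},\qquad\sup_{l\ge n}E|Z_l-Z_n|\lesssim n^{-1/2}. \tag{18}$$

Azuma's inequality gives $\Theta-Z_n=O(n^{-2/5})$ almost surely. Applying $\Phi_{t_n}$ gives the rate in i).

#### 5.2.2. Second Step: the Variance of the Future Noise

Let $\Gamma_l(\theta,x)$ be the covariance of $g_l+\varrho_{l+1}$ under $P^l_\theta(x,\cdot)$, and put $\bar\Gamma_l(\theta)=\tilde\pi_\theta(\Gamma_l)$. The conditional covariance of $\eta_{l+1}$ is $V_l=\Gamma_l(\theta_l,X^l)$. For $l\ge n$, put $\bar\theta_l=\Phi_{t_l}(Z_n)\in B_l$. The matrix $\Sigma_n=\sum_{l\ge n}\bar\Gamma_l(\bar\theta_l)$ is $\mathscr F_n$-measurable. We claim that

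$$E\Big|\Sigma_n-\sum_{l\ge n}V_l\Big|\lesssim n^{-3/2},\qquad\Sigma_n\gtrsim n^{-1}I. \tag{19}$$

We have $|\Gamma_l|+|\nabla\Gamma_l|\lesssim l^{-2}e^{3A|\theta|}$. Apply (15) to the functions $\Gamma_{l+1}$. Replacing $\theta_l$ by $\theta_{l+1}$ in them costs $\lesssim l^{-3}$, so

$$E\Big|\sum_{l\ge n}\big(V_l-\bar\Gamma_l(\theta_l)\big)\Big|\lesssim n^{-3/2}.$$

Moreover $|\bar\Gamma_l(\theta_l)-\bar\Gamma_l(\bar\theta_l)|\lesssim l^{-2}|Z_l-Z_n|$. With (18), this proves the first estimate.

For the second, fix $\theta\in B_l$. Run a chain $Y^l,\dots,Y^{l+2R}$ with the kernels $P^i_\theta$ and initial law $\tilde\pi_\theta$. By orthogonality of martingale differences, $\sum_{i=l}^{l+2R-1}\bar\Gamma_i(\theta)$ is the covariance of

$$\sum_{i=l}^{l+2R-1}g_i(\theta,Y^{i+1})+\varrho_{l+2R}(\theta,Y^{l+2R})-\varrho_l(\theta,Y^l). \tag{20}$$

Let $x,x'\in\Omega$ differ at a single site, and let $x_2\in\Omega_y$. Consider two paths. One stays at $(x,x_2)$. The other moves to $(x',x_2)$ at the first visit to that site and returns at the second. Both have probability $\gtrsim1$, and they have the same ends. Their values of (20) differ by $m\gamma_lJ_l(\theta)(H(x')-H(x))$ for some integer $m\ge1$, up to an error $\lesssim l^{-2}$.

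These single-site differences span $\mathbf R^p$, and $|J_l^{-1}|\lesssim1$. So for every unit vector we can choose $x,x'$ to make the projections of the two values differ by $\gtrsim l^{-1}$. The covariance of (20) is therefore $\gtrsim l^{-2}I$. Letting $\theta$ vary as $\bar\theta_i$ within the block changes it by $\lesssim l^{-3}$. Summing over disjoint blocks in $[n,2n]$ proves (19).

#### 5.2.3. Third Step: the Density

Fix a Borel set, and let $Q(x,\Sigma)$ be its probability under the Gaussian law $\mathcal N(x,\Sigma)$. If $\Sigma\ge\sigma^2I$, then uniformly in the set,

$$|D_x^3Q(x,\Sigma)|\le\frac C{\sigma^3},\qquad|Q(x,\Sigma)-Q(x',\Sigma')|\le C\Big(\frac{|x-x'|}\sigma+\frac{|\Sigma-\Sigma'|}{\sigma^2}\Big). \tag{21}$$

We use Lindeberg's replacement argument. Let $(2n)^{-3/5}\le\sigma\le n^{-3/5}$, and put

$$M_l=Z_n+\sum_{i=n}^{l-1}\eta_{i+1},\qquad S_l=\Sigma_n+\sigma^2I-\sum_{i=n}^{l-1}V_i.$$

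Let $T$ be the first $l\ge n$ for which $S_{l+1}\ge\sigma^2I/2$ fails. It is a stopping time. As $S_l\ge S_\infty$, (19) gives $P(T<\infty)\lesssim n^{-3/2}\sigma^{-2}$.

On $\{T>l\}$, $Q(M_l,S_l)$ is the average of $Q(M_l+\cdot\,,S_{l+1})$ under $\mathcal N(0,V_l)$. This law has the same first two moments as the conditional law of $\eta_{l+1}$. By Taylor's formula,

$$\big|E[Q(M_{l+1},S_{l+1})\,|\,\mathscr F_l]-Q(M_l,S_l)\big|\lesssim l^{-3}\sigma^{-3}.$$

Sum up to $T$, and use (18), (19) and (21) at both ends. We get

$$\big|EQ(\Theta,\sigma^2I)-EQ(Z_n,\Sigma_n)\big|\lesssim\frac{n^{-2}}{\sigma^3}+\frac{n^{-3/2}}{\sigma^2}+\frac{n^{-1}}\sigma+n\sigma^2\lesssim n^{-1/5}.$$

Let $\mu_k$ be the law of $\Theta$ convolved with $\mathcal N(0,\sigma_k^2I)$, where $\sigma_k=2^{-3k/5}$. Use the last estimate with $n=2^k$, for both $\sigma_k$ and $\sigma_{k+1}$. It shows that the total variation distances between $\mu_k$ and $\mu_{k+1}$ are summable. The densities of the $\mu_k$ thus converge in $L^1$. Since $\mu_k$ tends weakly to the law of $\Theta$, this law is absolutely continuous, and i) is proved.

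#### 5.2.4. Fourth Step: Saddles

We use the usual invariant cone argument, localized in the space of laws because the parameter may be unbounded. For a pair $q=(\pi,\pi')$ of laws on $\Omega$ and $\Omega_y$, put $N_q=\mathrm{Var}_{\pi'}H-\mathrm{Var}_\pi H$. Call $q$ *bad* if $N_q$ has a positive eigenvalue. With $q(\theta)=(\pi_\theta,\pi^y_\theta)$, we have $\nabla^2\ell(\theta)=N_{q(\theta)}$. By i), it suffices to show that the $\theta$ for which $q(\Phi_t\theta)$ tends to a bad pair form a null set.

Fix a bad $q$, and a unit eigenvector $e$ of $N=N_q$ with positive eigenvalue. Choose $\lambda>0$ below that eigenvalue and outside the spectrum. Choose $\varepsilon<\lambda$ smaller than the distance from $\lambda$ to the spectrum. Since $\nabla^3\ell$ is bounded, there are $\delta>0$ and a closed neighbourhood $\mathscr O$ of $q$ such that:

1. $|\nabla^2\ell(\theta+w)-N|\le\varepsilon$ whenever $q(\theta)\in\mathscr O$ and $|w|\le\delta$.
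2. $|E^y_\theta H-E^y_{\theta'}H|<(\lambda-\varepsilon)\delta$ whenever $q(\theta),q(\theta')\in\mathscr O$.

Let $B_{\mathscr O}$ be the closed set of $\theta$ such that $q(\Phi_t\theta)\in\mathscr O$ for all $t\ge0$. Suppose that it contains two points whose difference is $se$, with $0<s<\delta$. Call their trajectories $\theta(t)$ and $\theta(t)+w(t)$.

While $|w|\le\delta$, we have $dw/dt=\tilde Nw$, where $\tilde N=\int_0^1\nabla^2\ell(\theta+rw)\,dr$ is within $\varepsilon$ of $N$. The quotient $\langle w,Nw\rangle/|w|^2$ starts above $\lambda$. If it equalled $\lambda$, its derivative would be

$$2\big\langle(N-\lambda)w,(\tilde N-\lambda)w\big\rangle/|w|^2>0.$$

So it stays above $\lambda$, and $\langle w,\tilde Nw\rangle\ge(\lambda-\varepsilon)|w|^2$. Hence $|w|$ reaches $\delta$. At that time, by (1),

$$\langle w,E^y_\theta H-E^y_{\theta+w}H\rangle=\int_0^1\mathrm{Var}^y_{\theta+rw}\langle w,H\rangle\,dr\ge\langle w,\tilde Nw\rangle\ge(\lambda-\varepsilon)\delta^2.$$

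This contradicts property 2. Thus $B_{\mathscr O}$ meets each line parallel to $e$ in a countable set, and is null. The interiors of countably many $\mathscr O$ cover the bad pairs. The set to be studied is contained in the corresponding union of the $\Phi_{-m}(B_{\mathscr O})$, $m\in\mathbf N$, which is null. ∎

## 6. Practical Remarks

In the first two remarks $D$ has one site, $\alpha=1$ and $U>20M^2$.

1. *Small gains do not prevent explosion, even when the estimator exists.* Take five states with $H=(0,0,1,2,3)$ and $e^{-\Lambda_0}=(1,1,1,4,1)$, and let $\Omega_y$ consist of the first and the fourth. With $x=e^{-\theta}$,
$$\psi=\frac{1+4x^2}{2+x+4x^2+x^3}.$$
Its limits at $-\infty$ and $+\infty$ are $0$ and $1/2$, and $\psi(0)=5/8$, so the maximum is attained. But $h>0$ on some half-line $[T,\infty)$. Fix $\theta_0\ge T+1$. By (15), (16) and Doob's inequality, $\sup_n|\sum_{l<n}\gamma_l\xi_{l+1}|<1$ with probability tending to $1$ as $U\to\infty$. On this event $\theta_n\ge T$ for all $n$, by induction. Theorem 1 then forces $\theta_n\to+\infty$ and $\psi(\theta_n)\to1/2$.

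2. *All $p$ logarithms can occur.* Take $F=\{0,\dots,p\}$, $\Lambda_0=0$ and $\Omega_y=\{0\}$, and let $H(i)$ be the sum of the first $i$ basis vectors. The coordinates of $h$ are positive, so the coordinates $\theta^i$ of the path of Sect. 4.2 increase. They are thus bounded below, and $de^{\theta^i}/dt$ is of the exact order of $e^{-\theta^1-\dots-\theta^{i-1}}$. By induction, $\theta^i=\log_it+O(1)$.

3. *Restoration stabilizes even when the parameter does not.* Under (3), $\pi_{\theta_n}(\cdot\,|S)$ converges for every non-empty $S\subset\Omega$. The posterior law of any new image therefore has a limit. On the other hand, $h(\theta_n)\to0$ in explosive runs too. A test that the increments have mean zero, as proposed in [21], does not certify convergence of the parameter.

4. *Larger gains can be made safe.* Let $\alpha_0<\alpha\le1$ and $U>0$, and reset $\theta_n$ to $0$ whenever $|\theta_n|>c_1\log n$. The proof of Theorem 1 iii) applies from any state at time $n$. So a late reset is followed by another with probability at most $1/2$. Almost surely there are finitely many resets, and the conclusions of Theorem 1 i) hold.

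5. *Limitations.* The limit need not be the global maximum, as the first example shows. Under the hypotheses of Theorem 2, if $I_\infty$ is invertible, then $k=0$ (otherwise $I_\infty v_1=0$) and $\theta_\infty$ is a strict local maximum. When $I_\infty$ is singular we prove only the second order condition. The thresholds on $U$ are not sharp, and $\alpha_0$ is not explicit. Non-exponential potentials and the adaptive matricial gain of [21] are not covered.

## References

1. Alessandrini, D.: Logarithmic limit sets of real semi-algebraic sets. Adv. Geom. **13**, 155–190 (2013)
2. Andrieu, C., Moulines, E., Priouret, P.: Stability of stochastic approximation under verifiable conditions. SIAM J. Control Optim. **44**, 283–312 (2005)
3. Benaïm, M.: Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII (Lect. Notes Math., vol. 1709), 1–68. Springer 1999
4. Brandière, O., Duflo, M.: Les algorithmes stochastiques contournent-ils les pièges? Ann. Inst. Henri Poincaré **32**, 395–427 (1996)
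5. Debussche, A., Romito, M.: Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. Probab. Th. Rel. Fields **158**, 575–596 (2014)
6. Do, T., Jentzen, A., Kuckuck, B.: On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211 (2026)
7. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
8. Fournier, N., Printems, J.: Absolute continuity for some one-dimensional processes. Bernoulli **16**, 343–360 (2010)
9. Haiden, F., Katzarkov, L., Kontsevich, M., Pandit, P.: Semistability, modular lattices, and iterated logarithms. arXiv:1706.01073 (2017)
10. Ji, Z., Telgarsky, M.: Directional convergence and alignment in deep learning. arXiv:2006.06657 (2020)
11. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. Math. **152**, 763–792 (2000)
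12. Lyu, K., Li, J.: Gradient descent maximizes the margin of homogeneous neural networks. Int. Conf. on Learning Representations (2020)
13. Métivier, M., Priouret, P.: Théorèmes de convergence presque sûre pour une classe d'algorithmes stochastiques à pas décroissant. Probab. Th. Rel. Fields **74**, 403–428 (1987)
14. Miller, C.: Expansions of the real field with power functions. Ann. Pure Appl. Logic **68**, 79–94 (1994)
15. Non-oscillation of gradient trajectories for definable potentials. Preprint, arXiv:2612.33902 (2026)
16. Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. **18**, 698–712 (1990)
17. Soudry, D., Hoffer, E., Nacson, M.S., Gunasekar, S., Srebro, N.: The implicit bias of gradient descent on separable data. J. Mach. Learn. Res. **19** (2018)
18. Tadić, V.B.: Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stochastic Process. Appl. **125**, 1715–1755 (2015)
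19. Tieleman, T.: Training restricted Boltzmann machines using approximations to the likelihood gradient. Proc. 25th Int. Conf. on Machine Learning, 1064–1071 (2008)
20. Younes, L.: Estimation and annealing for Gibbsian fields. Ann. Inst. Henri Poincaré **24**, 269–294 (1988)
21. Younes, L.: Parametric inference for imperfectly observed Gibbsian fields. Probab. Th. Rel. Fields **82**, 625–645 (1989)
22. Younes, L.: On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. Stochastics Stochastics Rep. **65**, 177–228 (1999)
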